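\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ut}{\underline{t}}
\newcommand{\ep}{\varepsilon}

\title{\bf A Sharp Logarithmic Noether Theorem\\ for Control Problems on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a time scale with gaps, the Noether quantity of a symmetry that transforms time need not be constant. We determine how far it can drift along a minimizer of an optimal control problem. The time part of the symmetry is assumed to depend on time only and to have no fixed point. In coordinates adapted to the symmetry, we assume uniform $C^2$ bounds on the data and uniform controllability of the linearization, but no convexity. On any time scale whose graininess in these coordinates is at most a small number $h$, the drift over time $T$ is $O(\sqrt h\log(2+T))$, and the mean oscillation is $O(\sqrt h)$ for every horizon. A scalar problem attains the order $\sqrt h\log T$ for $1/h\le T\le e^{c/\sqrt h}$. On an infinite horizon the Noether quantity has a limit if the graininess is $O((\log t)^{-\alpha})$ with $\alpha>2$, and this can fail for $\alpha=2$.
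\end{abstract}

\noindent{\bf AMS Subject Classifications:} 49K05, 49K15, 39A12, 34N05.

\noindent{\bf Keywords:} Time scales, optimal control, Noether's theorem, bounded mean oscillation.

\section{Introduction}

Noether's theorem \cite{noether} attaches a conserved quantity to each continuous symmetry of a variational problem. In optimal control (see, e.g., \cite{torres}), a symmetry with generator $\zeta\partial_t+\xi\partial_x$ and infinitesimal gauge term $\phi$ gives the quantity
\[
N=p\cdot\xi+\phi-\zeta H,
\]
where $p$ is the costate and $H$ is the Hamiltonian. The basic instance is the constancy of $H$ for autonomous problems.

Time scale calculus \cite{BP} treats continuous, discrete and mixed time together. Noether's theorem was considered in this setting by Bartosiewicz and Torres \cite{BT} and, for control problems, by Malinowska and Sidi Ammi \cite{MSA}. If time is not transformed, an exact conservation law holds \cite[Theorem~3.4]{MSA}. The main theorem of that paper, \cite[Theorem~4.2]{MSA}, asserts an exact law also when time is transformed. That assertion is false, even along minimizers (Example~\ref{ex:false}). The obstruction is known. Bourdin and Tr\'elat \cite{BoT} give an autonomous problem with nonconstant maximized Hamiltonian. Anerot, Cresson, Hariz Belgacem and Pierret \cite{ACP,ACHP} correct the variational statement of \cite{BT} by adding an integral along the trajectory; see also \cite{comment}. Their identity does not say how large this integral becomes.

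Two other remedies are known. One may let the nodes vary, which changes the problem \cite{KMO,BD}. One may also use backward error analysis, which gives near conservation of energy for exponentially long times if the data are analytic and the step is constant \cite{BeG,HLW}. For arbitrary steps of size at most $h$, the energy of an extremal can change by order one in time $O(1/h)$; see \cite[Chapter~VIII]{HLW} for this phenomenon, and Example~\ref{ex:extremal}.

We ask what remains of \cite[Theorem~4.2]{MSA} on a fixed, arbitrary time scale of small graininess $\mu\le h$. We consider global minimizers with uniformly bounded $C^2$ data and uniformly controllable linearization (conditions (H1) and (H2) below). The symmetry is a point transformation of $(t,x)$ with $\zeta=\zeta(t)>0$. Time, graininess and these conditions refer to coordinates in which it is a translation. We prove the following.
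\begin{itemize}
\item Over time $T$, the quantity $N$ changes by at most $C\sqrt h\log(2+T)$. Its mean oscillation is at most $C\sqrt h$ on every interval (Theorems~\ref{thm:aut} and~\ref{thm:main}). Thus minimality restores near conservation for exponentially long times. No analyticity, convexity, Legendre condition or regularity of the time scale is needed, and control constraints are allowed.
\item On an infinite horizon, $N$ has a limit if $\mu(t)\le h(t)$, where $h(\cdot)$ is nonincreasing and $\int^\infty\sqrt{h(t)}\,dt/t<\infty$ (Corollary~\ref{cor:limit}).
\item For one smooth scalar problem, suitable time scales produce a drift of order $\sqrt h\log T$ whenever $1/h\le T\le e^{c/\sqrt h}$. For the same problem the limit can fail to exist when $\mu(t)\le\log^{-2}(t+e)$ (Theorem~\ref{thm:sharp}).
\end{itemize}
Neither minimality nor controllability can be dropped. We do not treat abnormal extremals or the more general transformations of $(t,x)$ admitted in \cite{MSA}.

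The closest earlier logarithmic estimate that we know is due to Khanin, Khmelev and Sobolevski\u{\i} \cite{KKS}. They show that velocities of minimizers in a bounded time-dependent potential grow at most like a power of $\log T$, and that this rate is attained. In our setting the problem is exactly invariant, and the drift is caused by the time scale alone. The proof uses the classical reparametrization of time, which also underlies \cite{MSA}. We return to the given time scale by a rounding theorem of B\'ar\'any and Grinberg \cite{BaG}; related first order approximations of nonconvex systems are due to Sandberg \cite{S}. Deriving a logarithmic bound from comparisons at all scales is familiar from the theory of almost minimizers, see \cite{DT}.

\section{Preliminaries}

We use the notation of \cite{BP}. Unless stated otherwise, $\T$ is a compact time scale with $a=\min\T$ and $b=\max\T$, forward jump $\sigma$, and graininess $\mu(t)=\sigma(t)-t$. For $t\in[a,b]$ put $\ut=\max\{r\in\T:r\le t\}$. The delta integral of a bounded Borel function is
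\[
\int_c^d f(t)\,\Delta t=\int_c^d f(\ut)\,dt,\qquad c,d\in\T .
\]
Null sets in $\T$ refer to this integral, so they contain no right-scattered point. The formula also shows that Gronwall's inequality holds with constants independent of $\T$.

Let $U\subset\R^m$. Consider the problem
\begin{gather}
J(x,u)=\int_a^b L(t,x(t),u(t))\,\Delta t\longrightarrow\min,\label{P1}\\
x^\Delta(t)=\varphi(t,x(t),u(t))\ \text{ a.e.},\qquad u(t)\in U,\label{P2}
\end{gather}
where $x:\T\to\R^n$ is Lipschitz and $u$ is bounded and Borel on $[a,b)_\T$. The data are Borel in $t$ and $C^2$ in $(x,u)\in\R^n\times\R^m$, with local bounds uniform in $t$. We put $H(t,x,u,p)=L(t,x,u)+p\cdot\varphi(t,x,u)$.

\begin{definition}
A pair $(x,u)$ satisfying \eqref{P2} is \emph{admissible}. It is a \emph{minimizer} if it minimizes $J$ among the admissible pairs with the same $x(a)$ and $x(b)$. A triple $(x,u,p)$, with $(x,u)$ admissible and $p$ Lipschitz, is an \emph{extremal} if for almost every $t$
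\begin{equation}\label{ext}
-p^\Delta=H_x(t,x,u,p^\sigma),\qquad H_u(t,x,u,p^\sigma)\,\omega=0,
\end{equation}
where $\omega$ is the velocity at $u(t)$ of any $C^1$ curve in $U$ passing through $u(t)$. An extremal is \emph{minimizing} if $(x,u)$ is a minimizer.
\end{definition}

For $U=\R^m$, \eqref{ext} is the normal form of the weak maximum principle \cite{HZ} used in \cite{MSA}. The restriction of a minimizer to $[c,d]_\T$ is again a minimizer. If $\omega$ is bounded and $\eta^\Delta=\varphi_x\eta+\varphi_u\omega$, the adjoint equation and the product rule give
\begin{equation}\label{var}
(p\cdot\eta)^\Delta+L_x\eta+L_u\omega=H_u(t,x,u,p^\sigma)\,\omega .
\end{equation}

\begin{example}\label{ex:false}
Let $\T=\{0,1,2\}$, $L=x^2+u^2$, $\varphi=u$, $U=\R$, $x(0)=0$ and $x(2)=3$. The minimizer has $x(1)=1$, $u(0)=1$, $u(1)=2$ and $p^\sigma=-2u$. Hence $H(t,x,u,p^\sigma)=x^2-u^2$ equals $-1$ at $t=0$ and $-3$ at $t=1$, whereas \cite[Theorem~4.2]{MSA} predicts a constant. The proof given there uses stationarity with respect to the speed of time, which does not follow from \eqref{ext}.
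\end{example}

We need two known results. For an interval $Q$, let $f_Q$ be the mean of $f$ over $Q$.

\begin{theorem}[See \cite{BaG}]\label{thm:BG}
Let $A_1,\dots,A_k$ be subsets of the ball $\{|z|\le r\}$ in $\R^N$, each containing $0$ in its convex hull. Then there are $a_i\in A_i$ such that $|a_1+\dots+a_j|\le2Nr$ for all $j\le k$.
\end{theorem}

\begin{theorem}[See \cite{JN}]\label{thm:JN}
There is an absolute constant $C_0$ with the following property. If $\int_Q|f-f_Q|\,dt\le B|Q|$ for all intervals $Q\subset[a,b]$, then $\int_Q\exp\bigl(|f-f_Q|/(C_0B)\bigr)dt\le2|Q|$ for all such $Q$.
\end{theorem}

\section{Noether's Theorem for Translation of Time Variable}

Write $F=(\varphi,L)$. The main case in this section is that of autonomous data, $F(t,x,u)=F^0(x,u)$ with $F^0=(\varphi^0,L^0)$. For use in Section~\ref{sec:gen} we let $F$ differ from $F^0$ by $O(\mu)$.

Let $(x,u)$ be admissible and let $\mathcal U$ be the range of $u$. Put
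\[
\Omega=\{(y,v):\operatorname{dist}(y,x(\T))<1,\ \operatorname{dist}(v,\mathcal U)<1\}.
\]
We assume that the following conditions hold with a constant $M\ge1$.
\begin{description}
\item[(H1)] For every $t\in[a,b)_\T$, the functions $F^0$ and $F(t,\cdot,\cdot)$ have norm at most $M$ in $C^2(\Omega)$, and $\|F(t,\cdot,\cdot)-F^0\|_{C^1(\Omega)}\le M\mu(t)$.
\item[(H2)] For all $c,d\in\T$ with $1\le d-c\le4$ there is a Borel function $V:[c,d)_\T\to\R^{m\times n}$ such that $|V|\le M$, $u(t)+V(t)\alpha\in U$ for $|\alpha|\le1/M$, and the solution of
\[
Z^\Delta=\varphi_x(t,x,u)Z+\varphi_u(t,x,u)V,\qquad Z(c)=0,
\]
satisfies $Z(d)=I$.
\end{description}

\begin{remark}
For $U=\R^m$, (H2) is uniform controllability of the linearized system. If $b-a\ge1$, it makes the endpoint map a submersion, so by the Lagrange multiplier rule a minimizer satisfying it has a costate $p$ as in \eqref{ext}. In the calculus of variations ($\varphi=u$, $U=\R^n$), (H2) always holds, with $V=I/(d-c)$. Condition (H1) imposes no bound on the diameter of $x(\T)$.
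\end{remark}

Put $H^0(x,u,p)=L^0(x,u)+p\cdot\varphi^0(x,u)$ and
\[
E(t)=H^0(x(t),u(t),p(t)).
\]

\begin{theorem}\label{thm:aut}
There are $C,h_0>0$, depending only on $M,n,m$, with the following property. Let $b-a\ge1$, $0<h\le h_0$ and $\mu\le h$. Let $(x,u,p)$ be a minimizing extremal satisfying {\rm(H1)} and {\rm(H2)}. Then
\begin{equation}\label{log}
|E(t)-E(t')|\le C\sqrt h\,\log(2+|t-t'|)
\end{equation}
for all $t,t'\in[a,b)_\T$ outside a null set. Moreover, for all $c<d$ in $\T$,
\begin{equation}\label{bmo}
\int_c^d\exp\Bigl(\frac{|E(t)-E_{c,d}|}{C\sqrt h}\Bigr)\Delta t\le2(d-c),
\qquad E_{c,d}=\frac1{d-c}\int_c^dE\,\Delta t .
\end{equation}
\end{theorem}

\begin{remark}
If $\T$ is an interval, we may let $h\to0$ and recover the constancy of $E$. The proof shows that $H(t,x,u,p^\sigma)=E(t)+O(h)$, so the estimates also hold for the shifted Hamiltonian used in \cite{MSA}.
\end{remark}

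In the proof, all constants depend only on $M,n,m$, and $h$ is small. We extend $x$ and $p$ affinely over the gaps of $\T$, and we extend $u$ and $V$ by $u(t)=u(\ut)$, $V(t)=V(\ut)$.

A \emph{window} is an interval $[c,d]$ with $c,d\in\T$ and $1\le d-c\le4$. Fix a partition of $[a,b]$ into windows $Q_j=[t_{j-1},t_j]$. If $b-a>4$, one is obtained by dividing $[a,b]$ into equal parts of length between $2$ and $3$ and replacing each division point $t$ by $\ut$.

On a window $[c,d]$, let $Y_0(\alpha)$ and $S_0(\alpha)$ be the final state and the cost produced by the control $u+V\alpha$ from the initial state $x(c)$. By (H1) and Gronwall's inequality there is a constant $r_0>0$ such that, for $|\alpha|\le r_0$, the pair remains in $\Omega$ and $(Y_0,S_0)$ has $C^2$ norm $O(1)$. The same holds for the families of controls constructed below. Indeed, they act on intervals of length at most $6$, and at $\alpha=0$ they take values in $\mathcal U$ and produce states close to $x(\T)$. By (H2), \eqref{ext} and \eqref{var},
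\begin{equation}\label{D0}
DY_0(0)=I,\qquad DS_0(0)=-p(d)^T .
\end{equation}
Hence $p(d)=O(1)$, and the adjoint equation gives $p=O(1)$ on the window. It follows that $x$ and $p$ have Lipschitz constants $O(1)$ and that, almost everywhere in $[a,b]$,
\begin{equation}\label{ode}
\dot x=\varphi^0(x,u)+O(h),\qquad \dot p=-H^0_x(x,u,p)+O(h).
\end{equation}

The first lemma corrects a small error in the final state.

\begin{lemma}\label{lem:corr}
Let $(Y,S):\{|\alpha|\le r_0\}\to\R^n\times\R$ have $C^2$ norm $O(1)$, and suppose that
\[
Y(0)=x(d)+O(\ep),\quad DY(0)=I+O(\ep),\quad DS(0)=-p(d)^T+O(\ep).
\]
If $\ep$ is small, there is $\alpha=O(\ep)$ such that $Y(\alpha)=x(d)$ and
\[
S(\alpha)=S(0)+p(d)\cdot(Y(0)-x(d))+O(\ep^2).
\]
\end{lemma}

\begin{proof}
The map $\alpha\mapsto\alpha-Y(\alpha)+x(d)$ is a contraction of a ball of radius $O(\ep)$ about $0$. Take its fixed point and apply Taylor's formula to $S+p(d)\cdot Y$, whose derivative at $0$ is $O(\ep)$.
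\end{proof}

The function $E$ may be discontinuous. We replace it by
\[
\E(t)=\inf_{v\in\mathcal U}H^0(x(t),v,p(t)),\qquad t\in[a,b],
\]
which is bounded and Lipschitz with constants $O(1)$.

\begin{lemma}\label{lem:min}
We have $E(\ut)=\E(t)+O(h)$ for almost every $t\in[a,b]$.
\end{lemma}

\begin{proof}
Let $t<t'$ be points of $\T$ in a window $[c,d]$, with $\ep=t'-t$ small, and let $v\in\mathcal U$. Use the control $v$ on $[t,t')_\T$ and $u+V\alpha$ on the rest of the window. By \eqref{D0} and Gronwall's inequality, the resulting final state and cost $(Y,S)$ satisfy the assumptions of Lemma~\ref{lem:corr}.

Take $\alpha=0$. Since $\mu\le\ep$ on $[t,t')_\T$, the state and the accumulated cost at time $t'$ are changed by
\[
\int_t^{t'}\bigl[F^0(x(t),v)-F^0(x(t),u(r))\bigr]\Delta r+O(\ep^2).
\]
By \eqref{var} with $\omega=0$, a displacement $\eta$ of the state at $t'$ changes $S+p(d)\cdot Y$ by $p(t')\cdot\eta+O(|\eta|^2)$. Lemma~\ref{lem:corr} and minimality therefore give
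\[
0\le\ep H^0(x(t),v,p(t))-\int_t^{t'}E\,\Delta r+O(\ep^2).
\]
Taking the infimum over $v$, we get $\ep^{-1}\int_t^{t'}E\,\Delta r\le\E(t)+O(\ep)$. If $t$ is right-scattered, choose $t'=\sigma(t)$. If $t$ is right-dense, let $t'\downarrow t$ and use Lebesgue's differentiation theorem. Thus $\E\le E\le\E+O(h)$ almost everywhere in $\T$. The lemma follows because $\E$ is Lipschitz.
\end{proof}

The next lemma stretches a piece of the minimizer and moves it to any other part of $\T$.

\begin{lemma}\label{lem:move}
Let $[c,d]$ be a window and let $\delta:[c,d]\to[-\frac12,\frac12]$ be a Borel function with $\int_c^d|\delta|\,dt\le2\sqrt h$. Let $c',d'\in\T$ satisfy $d'-c'=\int_c^d(1+\delta)\,dt$. Then some admissible pair on $[c',d']_\T$ joins $x(c)$ to $x(d)$ with cost
\begin{equation}\label{cost}
\int_c^dL(t,x,u)\,\Delta t+\int_c^d\delta\,\E\,dt+O(h).
\end{equation}
\end{lemma}

\begin{proof}
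We first stretch in continuous time. For $\mathbf y=(y,z,Z,R)$ put
\[
G(\mathbf y,u,V)=\bigl(\varphi^0,\ L^0,\ \varphi^0_xZ+\varphi^0_uV,\ L^0_xZ+L^0_uV\bigr),
\]
where the data are evaluated at $(y,u)$. The components of $\mathbf y$ represent the state, the cost, and their derivatives with respect to $\alpha$. Solve
\[
\dot{\mathbf y}=(1+\delta)\,G(\mathbf y,u,V),\qquad\mathbf y(c)=(x(c),0,0,0).
\]
The corresponding quantities for $(x,u)$ solve this system with $\delta=0$, up to $O(h)$. By Gronwall's inequality and \eqref{D0},
\begin{equation}\label{close}
y-x=O(\sqrt h),\quad Z(d)=I+O(\sqrt h),\quad R(d)=-p(d)^T+O(\sqrt h).
\end{equation}
Differentiating $z+p\cdot(y-x)$ and using \eqref{ode}, we obtain
\begin{multline*}
z(d)+p(d)\cdot(y(d)-x(d))=\int_c^d\bigl[L^0(x,u)+\delta H^0(y,u,p)\bigr]dt\\
+\int_c^d\bigl[H^0(y,u,p)-H^0(x,u,p)-H^0_x(x,u,p)(y-x)\bigr]dt+O(h).
\end{multline*}
The last integral is $O(h)$. By \eqref{close} and Lemma~\ref{lem:min}, $H^0(y,u,p)=\E+O(\sqrt h)$. Hence the left-hand side has the form \eqref{cost}.

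We now return to the time scale. In the variable $s=c'+\int_c^t(1+\delta)\,dr$, the system reads $d\mathbf y/ds=G(\mathbf y,\mathbf v(s))$ on $[c',d']$, where $\mathbf v$ is the reparametrized pair $(u,V)$. For each gap $(s_i,s_i+\mu_i)$ of $[c',d']_\T$, let $A_i$ be the set of vectors
\[
\mu_i\,G(\mathbf y(s_i),\mathbf v(s))-\int_{s_i}^{s_i+\mu_i}G(\mathbf y(s_i),\mathbf v(r))\,dr,
\qquad s_i<s<s_i+\mu_i .
\]
These vectors are $O(\mu_i)$. The convex hull of $A_i$ contains $0$, because in finite dimensions the mean of a function lies in the convex hull of its range.

Select finitely many gaps so that the others have total length at most $h$. Apply Theorem~\ref{thm:BG} to the selected gaps in their natural order, and make arbitrary choices in the others. This gives a point $s_i^*$ in each gap. Put $\tilde{\mathbf v}(s_i)=\mathbf v(s_i^*)$, and put $\tilde{\mathbf v}=\mathbf v$ at right-dense points. Since $\mathbf y$ is Lipschitz and $\sum\mu_i^2=O(h)$,
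\[
\mathbf y(s)=\mathbf y(c')+\int_{c'}^sG(\mathbf y(r),\tilde{\mathbf v}(r))\,\Delta r+O(h),\qquad s\in[c',d']_\T .
\]
By (H1), this remains true if $F^0$ is replaced by $F(r,\cdot,\cdot)$ in the definition of $G$.

Write $\tilde{\mathbf v}=(\tilde u,\tilde V)$. Every value of this pair is a value of $(u,V)$, so $\tilde u+\tilde V\alpha$ takes values in $U$ for $|\alpha|\le1/M$. Let $(Y,S)(\alpha)$ be the final state and cost of this control on $[c',d']_\T$, starting from $x(c)$. Gronwall's inequality gives
\[
(Y,S,DY,DS)(0)=\mathbf y(d')+O(h).
\]
In view of \eqref{close}, Lemma~\ref{lem:corr} with $\ep=\sqrt h$ yields the required pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aut}]
Let $Q$ be a union of $k$ consecutive windows $Q_j$. Let $\delta:Q\to[-\frac14,\frac14]$ be Borel, with $\int_Q\delta\,dt=0$ and $\int_{Q_j}|\delta|\,dt\le\sqrt h$ for each $Q_j\subset Q$. We claim that
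\begin{equation}\label{test}
\Bigl|\int_Q\delta\,\E\,dt\Bigr|\le Ckh .
\end{equation}
The map $\chi(t)=t+\int_{\min Q}^t\delta\,dr$ is an increasing bijection of $Q$. Put $t_j'=\underline{\chi(t_j)}$. The endpoints of $Q$ are not moved, and
\[
t_j'-t_{j-1}'=\int_{Q_j}(1+\delta+e_j)\,dt
\]
with constants $|e_j|\le h$. Apply Lemma~\ref{lem:move} to each $Q_j$, with $\delta+e_j$ in place of $\delta$, and concatenate the resulting pairs. We obtain an admissible pair on $Q\cap\T$ with the same endpoints as $x$. By minimality, $0\le\int_Q\delta\,\E\,dt+Ckh$. Replacing $\delta$ by $-\delta$ proves \eqref{test}.

First let $Q=Q_j$ and $t\in Q$. Choose an interval $P\subset Q$ of length $\sqrt h$ containing $t$, and take $\delta=\frac14(1_P-\sqrt h/|Q|)$. Then \eqref{test} gives $|\E_P-\E_Q|\le C\sqrt h$. Since $\E$ is Lipschitz, $|\E(t)-\E_Q|\le C\sqrt h$. Consequently
\begin{equation}\label{local}
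|\E(t)-\E(t')|\le C\sqrt h\qquad\text{if }|t-t'|\le1 .
\end{equation}

Next let $k$ be arbitrary. Take $\psi=\operatorname{sgn}(\E-\E_Q)$ and $\delta=\frac18\sqrt h\,(\psi-\psi_Q)$. Since $k\le|Q|$, \eqref{test} gives
\begin{equation}\label{mean}
\int_Q|\E-\E_Q|\,dt\le C\sqrt h\,|Q| .
\end{equation}
An interval of length at least $1$ lies in a union of windows that is at most nine times as long. Together with \eqref{local}, this extends \eqref{mean} to all intervals $Q\subset[a,b]$. By Lemma~\ref{lem:min} the same estimate holds for $t\mapsto E(\ut)$, and Theorem~\ref{thm:JN} gives \eqref{bmo}.

Finally, let $t<t'$. By \eqref{mean}, halving an interval changes the mean of $\E$ by at most $C\sqrt h$. After $O(\log(2+t'-t))$ halvings of $[t,t']$ towards $t$, or towards $t'$, we reach an interval of length at most $1$. Now \eqref{local} and Lemma~\ref{lem:min} give \eqref{log}.
\end{proof}

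\begin{corollary}\label{cor:limit}
Let $\T$ have a least point $a$ and be unbounded above. Suppose that on every $[a,b]_\T$ the triple $(x,u,p)$ is a minimizing extremal satisfying {\rm(H1)} and {\rm(H2)}, with the same $M$ and $F^0$. Suppose that $\mu(t)\le h(t)$ for large $t$, where $h(\cdot)$ is positive and nonincreasing and
\[
\int^\infty\sqrt{h(t)}\,\frac{dt}t<\infty .
\]
Then $E(t)$ has a finite limit as $t\to\infty$ outside a null set.
\end{corollary}

\begin{proof}
For large $j$ put $a_j=\sqrt{h(2^j-1)}$ and $c_j=\underline{2^j}\ge2^j-1$. The sequence $a_j$ is nonincreasing and summable, so $ja_j\to0$. Let $m_j$ be the mean of $E$ over $[c_j,c_{j+1})_\T$. Apply Theorem~\ref{thm:aut} on $[c_j,c_{j+2}]_\T$. By \eqref{bmo}, $|m_{j+1}-m_j|\le Ca_j$, so $m_j$ converges. By \eqref{log}, $|E-m_j|\le Cja_j$ almost everywhere on $[c_j,c_{j+1})_\T$.
\end{proof}

\begin{example}[Cf. {\cite[Example~4.3]{MSA}}]
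Consider the car model
\[
L=u_1^2+u_2^2,\qquad\varphi=(u_1\cos x_3,\ u_1\sin x_3,\ u_2),\qquad U=\R^2,
\]
and a minimizer with $|u|\le B$ and $u_1\ge1/B$. Condition (H1) is clear. To check (H2), let $\pi_1,\pi_2$ be constant and $\pi_3^\Delta=u_1(\pi_1\sin x_3-\pi_2\cos x_3)$, with $|\pi(d)|=1$. The controllability Gramian of $[c,d]$, evaluated at $\pi(d)$, is
\[
\int_c^d\bigl[(\pi_1\cos x_3+\pi_2\sin x_3)^2+(\pi_3^\sigma)^2\bigr]\Delta t .
\]
Suppose that this number and $h$ are small. Then the Lipschitz functions $\pi_1\cos x_3+\pi_2\sin x_3$ and $\pi_3$ are uniformly small. Hence $\pi_1\sin x_3-\pi_2\cos x_3$ stays near $1$ or near $-1$, and $\pi_3$ changes by at least $1/(2B)$, a contradiction. So the Gramian is uniformly positive, and (H2) follows. Thus, for $b-a\ge1$ and small $h$, the Hamiltonian $H(t,x,u,p^\sigma)=-|u|^2$ satisfies \eqref{log} and \eqref{bmo} with constants depending only on $B$.
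\end{example}

\section{Noether's Theorem for More General Transformations of Time Variable}\label{sec:gen}

Let $\mathcal I\supset\T$ be an open interval, and let $L$ and $\varphi$ be $C^2$ on $\mathcal I\times\R^n\times\R^m$. Consider a smooth one-parameter group of transformations of this set,
\[
g_s(t,x,u)=\bigl(g_s^t(t),\,g_s^x(t,x),\,g_s^u(t,x,u)\bigr),\qquad s\in\R,
\]
which preserves $\mathcal I\times\R^n\times U$.

\begin{definition}\label{def:inv}
The problem is \emph{invariant} under $g_s$ up to a function $\Phi_s(t,x)$, smooth in $(s,t,x)$, if
\begin{align}
(\varphi\circ g_s)\,\partial_tg_s^t&=\partial_tg_s^x+\partial_xg_s^x\,\varphi,\label{inv1}\\
(L\circ g_s)\,\partial_tg_s^t&=L+\partial_t\Phi_s+\partial_x\Phi_s\,\varphi.\label{inv2}
\end{align}
\end{definition}

This requires invariance in continuous time only. Let $\zeta$, $\xi$ and $\phi$ be the derivatives of $g_s^t$, $g_s^x$ and $\Phi_s$ at $s=0$. We assume that $\zeta>0$ on $\mathcal I$; the case $\zeta<0$ follows by reversing $s$. Fix $t_0\in\mathcal I$ and introduce coordinates $(\tau,y,v)$ by
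\[
(t,x,u)=g_\tau(t_0,y,v)=:\bigl(\theta(\tau),X(\tau,y),W(\tau,y,v)\bigr).
\]
Then $\tau=\tau(t)=\int_{t_0}^tdr/\zeta(r)$, and $X(\tau,\cdot)$ and $W(\tau,y,\cdot)$ are diffeomorphisms. Put
\begin{gather*}
\Gamma(\tau,y)=\int_0^\tau\phi(\theta(r),X(r,y))\,dr,\\
f^0(y,v)=(\zeta\varphi-\xi)(t_0,y,v),\qquad l^0(y,v)=(\zeta L-\phi)(t_0,y,v).
\end{gather*}
For $\nu>0$ define $f(\tau,\nu,y,v)$ and $l(\tau,\nu,y,v)$ by
\begin{equation}\label{step}
\begin{aligned}
X(\tau+\nu,y+\nu f)-X(\tau,y)&=(\theta(\tau+\nu)-\theta(\tau))\,\varphi(t,x,u),\\
\nu l+\Gamma(\tau+\nu,y+\nu f)-\Gamma(\tau,y)&=(\theta(\tau+\nu)-\theta(\tau))\,L(t,x,u).
\end{aligned}
\end{equation}
The products $\nu f$ and $\nu l$ are smooth functions of $\tau,\nu,y$ and of the values of $\varphi,L$, and they vanish at $\nu=0$. Hence $f$ and $l$ extend smoothly in $\nu$ to $\nu=0$.

The \emph{reduced problem} is the problem on $\tilde\T=\tau(\T)$ with dynamics $f$ and Lagrangian $l$, where $\nu$ is the graininess of $\tilde\T$. For it, (H1) is understood with $F^0=(f^0,l^0)$.

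\begin{remark}
Suppose, in the spirit of \cite{MSA}, that on every time scale $g_s$ maps admissible pairs to admissible pairs and changes the cost by the increment of $\Phi_s$. Applying this to two-point time scales shows that $f$ does not depend on $\tau$. Differentiating the cost identity at $s=0$ then shows the same for $l$. In this case, for $h\le1$, (H1) holds as soon as $(y,v)$ stays in a fixed compact set.
\end{remark}

\begin{theorem}\label{thm:main}
Let problem \eqref{P1}--\eqref{P2} be invariant under $g_s$ up to $\Phi_s$, with $\zeta>0$. Let $(x,u,p)$ be a minimizing extremal such that $(y,v)$ satisfies {\rm(H1)} and {\rm(H2)} for the reduced problem. Let $C,h_0$ be as in Theorem~\ref{thm:aut}, let $0<h\le h_0$, and assume that $\tau(b)-\tau(a)\ge1$ and $\tau(\sigma(t))-\tau(t)\le h$ on $\T$. Then
\[
N(t)=p(t)\cdot\xi(t,x(t))+\phi(t,x(t))-\zeta(t)H(t,x(t),u(t),p(t))
\]
satisfies, for all $t,t'$ outside a null set,
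\[
|N(t)-N(t')|\le C\sqrt h\,\log\bigl(2+|\tau(t)-\tau(t')|\bigr).
\]
Moreover, $N\circ\theta$ satisfies \eqref{bmo} on $\tilde\T$. On an infinite horizon, $N\circ\theta$ has a finite limit outside a null set if the reduced problem satisfies the assumptions of Corollary~\ref{cor:limit}.
\end{theorem}

\begin{proof}
We first show that, at $(t,x,u)=g_\tau(t_0,y,v)$,
\begin{equation}\label{red}
\zeta\varphi-\xi=X_yf^0,\qquad\zeta L-\phi=l^0+\Gamma_yf^0 .
\end{equation}
A flow preserves its generator, so
\[
\zeta(t)=\partial_tg_\tau^t\,\zeta(t_0),\qquad
\xi(t,x)=\partial_tg_\tau^x\,\zeta(t_0)+X_y\,\xi(t_0,y).
\]
Multiplying \eqref{inv1} at $(t_0,y,v)$ by $\zeta(t_0)$ now gives the first identity. Next multiply \eqref{inv2} by $\zeta$ and differentiate at $s=0$. This shows that the derivative of $\zeta L$ along the flow is $\zeta(\phi_t+\phi_x\varphi)$. The derivative of $\phi$ along the flow is $\zeta\phi_t+\phi_x\xi$. Therefore
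\[
\partial_\tau(\zeta L-\phi)=\phi_x(\zeta\varphi-\xi)=\phi_xX_yf^0=\partial_\tau\Gamma_y\,f^0 .
\]
Integration from $\tau=0$ gives the second identity.

Divide \eqref{step} by $\nu$ and let $\nu\to0$. Since $\theta'=\zeta$, $X_\tau=\xi$ and $\Gamma_\tau=\phi$, \eqref{red} shows that $(f,l)=(f^0,l^0)$ at $\nu=0$. Now use \eqref{step} at right-scattered points, and \eqref{red} with the chain rule at almost every right-dense point. We find that $(x,u)$ is admissible if and only if $(y,v)$ is admissible for the reduced problem, and that
\begin{equation}\label{costs}
\int_c^dL\,\Delta t=\int_{\tau(c)}^{\tau(d)}l\,\Delta\tau+\Bigl[\Gamma(\tau,y(\tau))\Bigr]_{\tau(c)}^{\tau(d)},\qquad c,d\in\T .
\end{equation}
Hence $(y,v)$ is a minimizer. The correspondence and \eqref{costs} also hold for controls with values outside $U$.

Put $q=X_y^Tp+\Gamma_y^T$. We check that $(y,v,q)$ is an extremal. Let $\omega$ be bounded and $\eta^\Delta=f_y\eta+f_v\omega$. The corresponding variation of $(x,u)$ is $(X_y\eta,\,W_y\eta+W_v\omega)$. We have $H_uW_y\eta=0$ by \eqref{ext}, because the curve $\ep\mapsto W(\tau,y+\ep\eta,v)$ lies in $U$. Differentiating \eqref{costs} and using \eqref{var}, we get
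\[
\bigl[q\cdot\eta\bigr]_{\tau(c)}^{\tau(d)}+\int_{\tau(c)}^{\tau(d)}(l_y\eta+l_v\omega)\,\Delta\tau=\int_c^dH_uW_v\omega\,\Delta t .
\]
Take $\omega=0$, and let $\eta$ run through the columns of a fundamental matrix, which is invertible because $h$ is small. This gives the adjoint equation for $q$. For general $\omega$ we then obtain $l_v+(q^\sigma)^Tf_v=\theta^\Delta H_uW_v$ almost everywhere. Since $W(\tau,y,\cdot)$ maps curves in $U$ to curves in $U$, the stationarity condition follows.

Finally, \eqref{red} gives $-N=l^0(y,v)+q\cdot f^0(y,v)$. This is the function $E$ of the reduced problem, so Theorem~\ref{thm:aut} and Corollary~\ref{cor:limit} apply.
\end{proof}

\begin{example}[Cf. \cite{BT,ACP}]
Let $\mathcal I=(0,\infty)$, $U=\R$, $\varphi=u$ and $L=tu^2+P(x)/t$, where $P\in C^2$ and $P,P',P''$ are bounded. The problem is invariant under $g_s(t,x,u)=(e^st,x,e^{-s}u)$ with $\Phi_s=0$. For $t_0=1$ we get $\tau=\log t$, $y=x$, $v=tu$ and
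\[
(f,l)=\frac{e^\nu-1}{\nu}\,\bigl(v,\ v^2+P(y)\bigr).
\]
Let $b/a\ge e$ and $\sigma(t)\le e^ht$ with $h$ small. Along a minimizer with $|tu|\le B$ we have $N=t^2u^2-P(x)+O(h)$. Between $t$ and $t'$ this quantity changes by at most $C\sqrt h\log(2+|\log(t/t')|)$, where $C$ depends only on $B$ and $P$.
\end{example}

\section{Sharpness}

Consider the autonomous scalar problem
\begin{equation}\label{model}
L=\tfrac12u^2+w(x)u,\qquad\varphi=u,\qquad U=\R .
\end{equation}
In continuous time $w(x)u$ is a total derivative, so the minimizers have constant velocity. Any drift is therefore caused by the time scale.

\begin{theorem}\label{thm:sharp}
There are a function $w\in C^\infty(\R)$, bounded together with each of its derivatives, and constants $c_1,h_1>0$ such that problem \eqref{model} has the following properties.
\begin{itemize}
\item[(a)] Let $0<h\le h_1$ and $1/h\le T\le e^{c_1/\sqrt h}$. There are a finite time scale with $a=0$, $T\le b\le T+h$ and steps in $[h/3,h]$, and a minimizing extremal with $0<u\le3$, such that
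\[
\max E-\min E\ge c_1\sqrt h\,\log T .
\]
\item[(b)] There are a time scale $0=t_0<t_1<\cdots\to\infty$ with $\mu(t)\le\log^{-2}(t+e)$, and an extremal with bounded control, minimizing on every bounded portion, along which $E$ has no limit.
\end{itemize}
\end{theorem}

In (a), conditions (H1) and (H2) hold with $M$ independent of $h$ and $T$. In (b) they hold with one $M$ on all portions. Thus \eqref{log} is sharp in the stated range, and Corollary~\ref{cor:limit} holds for $h(t)=(\log t)^{-\alpha}$ exactly when $\alpha>2$.

We shall make the graininess copy the values of $w'$ along a slowly accelerating curve $\gamma$. If $w'$ does not resemble any of its translates, the minimizer has to return to $\gamma$ at every scale.

\begin{lemma}\label{lem:code}
There are $c_0,K_0>0$ and a smooth function $w$, bounded together with each of its derivatives, such that $|w'|,|w''|\le1$ and
\[
\int_{y_0}^{y_0+K}\bigl(w'(y+\ell)-w'(y)\bigr)^2dy\ge c_0K
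\]
whenever $K\ge K_0$, $|y_0|\le e^{K/300}$ and $1\le|\ell|\le e^{K/300}$.
\end{lemma}

\begin{proof}
Choose independent uniform signs $s_i$, $i\in\Z$. For fixed $j\ne0$, the products $s_is_{i+j}$ are again independent uniform signs. By Hoeffding's inequality \cite{Ho}, the estimate
\begin{equation}\label{signs}
\Bigl|\sum_{i=i_0+1}^{i_0+k}s_is_{i+j}\Bigr|\le\frac k4
\end{equation}
fails with probability at most $2e^{-k/32}$. Since $\sum_ke^{k/50-k/32}<\infty$, the Borel--Cantelli lemma provides signs for which \eqref{signs} holds for all large $k$, all $|i_0|\le e^{k/100}$ and all $0<|j|\le e^{k/100}$.

Take a nonzero $\beta\in C_c^\infty(-\frac14,\frac14)$ with $|\beta'|,|\beta''|\le1$, and put $w(y)=\sum_is_i\beta(y-i)$. Let $A_r=\int\beta'(y)\beta'(y+r)\,dy$, so that $|A_r|\le A_0$. Write $\ell=j+r$ with $j\in\Z\setminus\{0\}$ and $|r|\le\frac12$. For $|y-i|<\frac14$ we have
\[
w'(y)=s_i\beta'(y-i),\qquad w'(y+\ell)=s_{i+j}\beta'(y-i+r).
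\]
So this interval contributes at least $A_0-2s_is_{i+j}A_r$ to the integral. The interval $[y_0,y_0+K]$ contains $k=\lfloor K\rfloor-1$ consecutive intervals of this kind. By \eqref{signs}, they contribute at least $A_0k/2$.
\end{proof}

Fix this $w$. On a finite time scale, Taylor's formula gives, for any path $y$ extended affinely,
\begin{equation}\label{action}
J(y)=\int_{y(a)}^{y(b)}w(r)\,dr+\frac12\int_a^b\bigl(1-\mu(\ut)\,w'(\tilde y(t))\bigr)\dot y(t)^2dt,
\end{equation}
where $\tilde y(t)$ lies between $y(\ut)$ and $y(\sigma(\ut))$. Hence minimizers with prescribed endpoints exist if $\mu<1$. Let subscripts denote values at successive nodes. The extremal equations reduce to $p^\sigma=-u-w(x)$ and
\begin{equation}\label{EL}
u_k\bigl(1-\mu_kw'(x_k)\bigr)=u_{k-1}-\bigl(w(x_k)-w(x_{k-1})\bigr),
\end{equation}
and they give
\begin{equation}\label{energy}
E=-\tfrac12u^2+\mu\,w'(x)u^2 .
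\end{equation}
The right-hand side of \eqref{EL} differs from $u_{k-1}$ by at most $\mu_{k-1}|u_{k-1}|$. Thus, if $\mu\le\frac12$ and $x(b)>x(a)$, then
\begin{equation}\label{ratio}
u>0,\qquad|\log u_k-\log u_{k-1}|\le2(\mu_k+\mu_{k-1}).
\end{equation}

\begin{lemma}\label{lem:bound}
There is $\lambda_0\in(0,1)$ with the following property. Let $\T$ be finite, with $b-a\ge1$, $\mu\le h$ and $\sqrt h\log(2+b-a)\le\lambda_0$. If the control of a minimizer has mean in $(0,2]$, then $0<u\le3$.
\end{lemma}

\begin{proof}
By \eqref{ratio}, $u>0$. There is a node $t$ with $u(t)\le2$. Suppose that $u>3$ somewhere, and let $t'$ be such a node nearest to $t$. By \eqref{ratio}, $u$ is bounded by an absolute constant on a portion of $\T$ of length at least $1$ containing the steps at $t$ and $t'$. Theorem~\ref{thm:aut} applies on this portion with an absolute $M$, and gives $|E(t)-E(t')|\le C\lambda_0$. But \eqref{energy} gives $|E(t)-E(t')|\ge\frac52-Ch$, and $h\le\lambda_0^2$. This is impossible for small $\lambda_0$.
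\end{proof}

\begin{lemma}\label{lem:lock}
There is $\kappa\in(0,\frac1{10}]$ with the following property. Let $0<\ep\le\kappa^4$ and $\ep^{-3/4}\le R\le e^{\kappa/\sqrt\ep}$. Consider a finite time scale with endpoints $0,R$ and with $\mu\le\kappa$. Let $\gamma\in C^1[0,R]$ satisfy $\gamma(0)=0$, $1\le\dot\gamma\le1+\kappa$ and
\begin{equation}\label{tuned}
\int_0^R\Bigl[\bigl(\dot\gamma(t)-\dot\gamma(R)\bigr)^2+\Bigl|\mu(\ut)-\frac\ep3\bigl(2+w'(\gamma(t))\bigr)\Bigr|\Bigr]dt\le\kappa\ep R .
\end{equation}
If $x$ is a minimizer with $x(0)=0$ and $|x(R)-\gamma(R)|\le1$, then $|x(R')-\gamma(R')|\le1$ at some node $R'\in[R/4,R/2]$.
\end{lemma}

\begin{proof}
All constants in this proof are independent of $\kappa$, which is taken small. Put $v=\dot\gamma(R)$ and $K=\ep^{-1/2}$, so that $\kappa^{-2}\le K\le\kappa R$. Write $\mu$ for $\mu(\ut)$. By \eqref{tuned}, $\int_0^R\mu\,dt\le2\ep R$.

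For a path $y$ with the same endpoints as $x$, put $A=w'(\gamma)$, $B=w'(y)$ and
\[
\varrho=\kappa+|\dot y-v|+|\dot y-v|^2,\qquad
D(y)=\int_0^R\bigl[(\dot y-v)^2+\ep(A-B)^2\bigr]dt .
\]
The quantities $\dot y-1$, $\dot y^2-1$ and $w'(\tilde y)-B$ are $O(\varrho)$. Using the identity $-(2+A)B=\frac12(A-B)^2-\frac12A^2-(2B+\frac12B^2)$, we get
\begin{multline*}
-\frac12\mu\,w'(\tilde y)\dot y^2=\frac\ep{12}(A-B)^2-\frac\ep{12}A^2-\frac\ep6\Bigl(2B+\frac12B^2\Bigr)\dot y\\
+O\Bigl((\mu+\ep)\varrho+\Bigl|\mu-\frac\ep3(2+A)\Bigr|\Bigr).
\end{multline*}
The integrals of the second and third terms on the right are the same for all such $y$. So is the integral of $\dot y^2-(\dot y-v)^2$. Since $\mu+\ep\le2\kappa$, the term $O((\mu+\ep)\varrho)$ is at most $\frac14(\dot y-v)^2+C\kappa(\mu+\ep)$ in absolute value. By \eqref{action} and \eqref{tuned}, there is therefore a number $J_*$, independent of $y$, such that
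\begin{equation}\label{twosided}
\tfrac1{12}D(y)-C\kappa\ep R\le J(y)-J_*\le D(y)+C\kappa\ep R .
\end{equation}

Let $y$ agree at the nodes with
\[
\gamma(t)+\bigl(x(R)-\gamma(R)\bigr)\max\{0,\,1-(R-t)/K\}.
\]
Jensen's inequality on each gap gives $\int_0^R(\dot y-v)^2dt\le2\kappa\ep R+2/K$. Also $|y-\gamma|\le2\kappa$ on $[0,R-K-1]$. Since $1/K=\ep K\le\kappa\ep R$, we obtain $D(y)\le C\kappa\ep R$. Minimality and \eqref{twosided} yield $D(x)\le C\kappa\ep R$. With $z=x-\gamma$, it follows from \eqref{tuned} that
\[
\int_0^R\bigl[\dot z^2+\ep\bigl(w'(\gamma+z)-w'(\gamma)\bigr)^2\bigr]dt\le C\kappa\ep R .
\]

The interval $[R/4,R/2]$ contains at least $R/(8K)$ nonoverlapping intervals $[R',R'+K]$ with $R'$ a node. Over one of them the last integrand has integral at most $C\kappa\ep K$. Put $\ell=z(R')$. By the Cauchy--Schwarz inequality, $|z-\ell|^2\le C\kappa\ep K^2=C\kappa$ on this interval. Since $|w''|\le1$ and $1\le\dot\gamma\le2$, the substitution $r=\gamma(t)$ gives
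\[
\int_{\gamma(R')}^{\gamma(R')+K}\bigl(w'(r+\ell)-w'(r)\bigr)^2dr\le C\kappa K .
\]
By \eqref{ratio}, $x$ is increasing. Hence $|\ell|$ and $\gamma(R')$ are at most $3R\le3e^{\kappa K}\le e^{K/300}$. If $\kappa$ is so small that $C\kappa<c_0$ and $\kappa^{-2}\ge K_0$, Lemma~\ref{lem:code} forces $|\ell|<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Let $c_1=\min\{\kappa/6,\lambda_0/2\}$ and let $h$ be small. Define $\gamma(0)=t_0=0$ and
\[
\dot\gamma(t)=1+\kappa\sqrt h\,\log(1+t),\qquad
t_{k+1}=t_k+\frac h3\bigl(2+w'(\gamma(t_k))\bigr).
\]
Stop at the first node $b\ge T$. Then $\sqrt h\log(2+b)\le\lambda_0$ and $b\le e^{\kappa/\sqrt h}$, and $1\le\dot\gamma\le1+\kappa$ on $[0,b]$. Let $x$ be a minimizer with $x(0)=0$ and $x(b)=\gamma(b)$. By Lemma~\ref{lem:bound}, $0<u\le3$.

For every node $R\ge h^{-3/4}$, the integral in \eqref{tuned} with $\ep=h$ is at most
\[
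2\kappa^2h(1+R)+h^2R\le\kappa hR .
\]
Apply Lemma~\ref{lem:lock} repeatedly, starting from $R=b$. We reach a node $R$ with $\frac14h^{-3/4}\le R<h^{-3/4}\le T^{3/4}$ and $|x(R)-\gamma(R)|\le1$. Therefore
\begin{align*}
\min u&\le x(R)/R\le1+\kappa\sqrt h\,\bigl(\tfrac34\log T+1\bigr)+4h^{3/4},\\
\max u&\ge\gamma(b)/b\ge1+\kappa\sqrt h\,(\log T-1).
\end{align*}
Since $u>0$ and $T\ge1/h$, the oscillation of $u^2/2$ is at least $\frac\kappa5\sqrt h\log T$ for small $h$. Now \eqref{energy} gives (a).

(b) Let $\lambda=\min\{\kappa^2,\lambda_0/2\}$ and $\ep(t)=\lambda^2\log^{-2}(t+e)$. Define $\gamma(0)=t_0=0$ and
\[
\dot\gamma(t)=1+\kappa\lambda\sin^2\bigl(\log\log(t+e)\bigr),\qquad
t_{k+1}=t_k+\frac{\ep(t_k)}3\bigl(2+w'(\gamma(t_k))\bigr).
\]
For $\sqrt R\le t\le R$ we have $|\ddot\gamma(t)|\le\kappa\sqrt{\ep(t)}/t\le2\kappa\sqrt{\ep(R)}/t$. Hence
\begin{equation}\label{slow}
\int_0^R\bigl(\dot\gamma(t)-\dot\gamma(R)\bigr)^2dt\le8\kappa^2\ep(R)R+\sqrt R .
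\end{equation}
With $\ep=\ep(R)$, the second term under the integral in \eqref{tuned} is at most $\ep(\ut)-\ep(R)+\ep(R)\ep(\ut)$. Its integral is $o(\ep(R)R)$, because $\int_0^R\ep(\ut)\,dt\sim\ep(R)R$. Since $8\kappa^2<\kappa$ and $\lambda\le\kappa$, Lemma~\ref{lem:lock} applies with $\ep=\ep(R)$ at all nodes $R$ beyond some $R_0$.

For each node $b$, let $x_b$ be a minimizer on $[0,b]_\T$ from $0$ to $\gamma(b)$. By Lemma~\ref{lem:lock}, every interval $[S,4S]$ with $R_0\le S\le b$ contains a node at which $|x_b-\gamma|\le1$. The paths $x_b$ are increasing, so at each node they are bounded uniformly in $b$. A subsequence converges at every node to a path $x$. Bounded intervals contain finitely many nodes. Hence $x$ is a minimizer on every bounded portion, and every $[S,4S]$ with $S\ge R_0$ contains a node at which $|x-\gamma|\le1$.

For large $S$, take such nodes in $[S,4S]$ and in $[8S,32S]$. The mean of $u$ between them lies in $(0,2]$, and $\sqrt{\ep(S)}\log(2+32S)\le2\lambda\le\lambda_0$. By Lemma~\ref{lem:bound}, $0<u\le3$ on $[4S,8S)_\T$. So $u$ is bounded, and $E=-u^2/2+o(1)$.

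If $E$ had a limit, then $u$ and $x(R)/R$ would have a limit too. But at the nodes found above, \eqref{slow} gives $x(R)/R=\dot\gamma(R)+o(1)$. The oscillation of $\dot\gamma$ on $[S,4S]$ tends to $0$, so both $1$ and $1+\kappa\lambda$ are limit points of $x(R)/R$. This proves (b).
\end{proof}

\begin{remark}
The factor $\sqrt h$ in \eqref{bmo} is also optimal. In (a), $O(\log T)$ halvings of the set of steps lead to any single step. If \eqref{bmo} held with $o(\sqrt h)$ in place of $\sqrt h$, the oscillation of $E$ would be $o(\sqrt h\log T)$.
\end{remark}

The last two examples show that, without minimality or without (H2), a drift of order one can occur in time $O(1/h)$.

\begin{example}\label{ex:extremal}
Take \eqref{model} with $w=\sin$. Put $x_0=0$, $d_k=\frac h3(2+\sin x_k)$ and $x_{k+1}=x_k+d_k$, as long as $x_k\le12/h$. Define $q_0=2$ and
\[
q_{k+1}=q_k+d_k\cos x_k-(\sin x_{k+1}-\sin x_k),\qquad u_k=q_k+d_k\cos x_k .
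\]
Then $q_{k+1}-q_k=\frac12d_k^2\sin x_k+O(h^3)$. Summation gives
\[
u_k=2+\frac h6\int_0^{x_k}(2+\sin r)\sin r\,dr+O(h)=2+\frac{hx_k}{12}+O(h).
\]
For small $h$, the time scale with steps $\mu_k=d_k/u_k$ has graininess at most $h$ and length $O(1/h)$, and \eqref{EL} holds on it. We obtain an extremal satisfying (H1) and (H2) uniformly in $h$. Along it, $E$ passes from $-2+O(h)$ to $-\frac92+O(h)$.
\end{example}

\begin{example}
Let $\varphi=(x_2,-x_1)$, $L=|x|^2+u^2$, $U=\R$, $\T=h\Z\cap[0,1/h]$ and $|x(0)|=1$. The control $u=0$ is minimizing. Condition (H1) holds uniformly in $h$, but (H2) fails. For every costate, the adjoint equation shows that $p\cdot\varphi$ is constant. Thus $E(t)=(1+h^2)^{t/h}+\mathrm{const}$, and its oscillation tends to $e-1$ as $h\to0$.
\end{example}

\end{document}
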